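# One Weak Metric Makes Minimum Distance Estimation Fully Efficient in All Regular, Strongly Identifiable Parametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum distance estimators based on the Kolmogorov distance are robust and need no smoothing, but lose efficiency. Those based on the Hellinger distance are efficient, but need a density estimate in continuous models. We construct a metric with the advantages of both. It depends neither on the model nor on the sample size, and it is applied directly to the empirical distribution. For i.i.d. data, its minimum distance estimator is fully efficient in every parametric model that is differentiable in quadratic mean with nonsingular information, locally Lipschitz in Hellinger distance, and strongly identifiable. On a separable metric space, the metric can be chosen to metrize weak convergence. On $\mathbb R^d$, it can be chosen to exceed the Kolmogorov distance by at most a factor that diverges arbitrarily slowly at zero. No bounded factor suffices when the score is unbounded. An affine invariant version estimates a normal mean and covariance with full efficiency and with asymptotic breakdown point $1/2$ under gross errors. The same version is adaptive in linear regression with unknown, conditionally symmetric errors of finite Fisher information.

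## 1 Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample with empirical distribution $P_n$. Consider a model $\{P_\theta:\theta\in\Theta\subset\mathbb R^k\}$ with score $u$ and Fisher information $I$ at the true value $\theta_0$. We call an estimator *fully efficient* if
$$\sqrt n(\hat\theta_n-\theta_0)=I^{-1}\frac1{\sqrt n}\sum_{i=1}^n u(X_i)+o_P(1).\tag{1}$$

The minimum distance method (Wolfowitz 1957) has developed along two lines. Weak distances, such as Kolmogorov's, can be evaluated at $P_n$, and the triangle inequality makes their estimators robust (Donoho and Liu 1988). They are generally inefficient, although a weighted distance can be tuned to one particular model (Boos 1981). The Hellinger distance and related disparities give full efficiency (Beran 1977; Lindsay 1994), but in continuous models the data must first be smoothed. The same holds for the weighted likelihood method of Markatou et al. (1998). Smoothing introduces a bandwidth and, in higher dimensions, a bias (Tamura and Boos 1986). Basu and Lindsay (1994) retain efficiency at a fixed bandwidth for models that admit a suitable kernel.

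Biswas et al. (2015) and Majumder et al. (2021) avoid smoothing by weighting the score with a comparison of empirical and model tail probabilities. The latter paper proves full efficiency for a scalar parameter. Agostinelli et al. (2025) use halfspace depth instead, and obtain an affine equivariant equation that has an efficient root under third order smoothness conditions. In these methods efficiency comes from the score, and the distribution functions only supply weights. No distance is minimized, and a separate rule has to choose among the roots.

This raises the question whether the comparison of distribution functions can do the whole job. *Is there one weak metric whose minimum distance estimator is fully efficient, whatever the model?* We show that there is, for all models satisfying the regularity and identifiability conditions (R1) and (R2) below. Half the squared metric, multiplied by $n$, locally reproduces the negative log-likelihood. Robustness follows from the triangle inequality, and there are no roots to select.

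The metric joins two distributions by moves of two kinds. Hellinger moves are charged their length. Kolmogorov moves are charged a rate that increases without bound as their total length decreases. The cheapest route from $P_n$ to the model then uses Kolmogorov moves only to remove the roughness of $P_n$, and measures the rest in the Hellinger geometry. The main difficulty is that a square integrable score may be approximated arbitrarily slowly by the sets that define the Kolmogorov distance. We overcome this with a dimension-free Gaussian argument.

Efficiency in general models is known by other means. Examples are Le Cam's one-step construction (Bickel et al. 1993) and, under further regularity, the robust $\rho$-estimators of Baraud et al. (2017), the simulation-based estimators of Nickl and Pötscher (2010) and the adversarial estimators of Kaji et al. (2023). These use the scores or likelihood ratios of the model, or a sieve indexed by $n$. Combining a weak and a strong distance is also an established idea. It underlies the Hellinger–Kantorovich distance (Liero et al. 2018; De Ponti et al. 2025), which Jaffe et al. (2026) use to trade variance against sensitivity. It also underlies the divergences of Birrell et al. (2022), the taut string method (Davies and Kovac 2004) and generalized projection estimators (Zhu et al. 2022). To our knowledge, no fixed weak metric has previously been shown to be efficient across models.

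Section 2 constructs the metric and Section 3 states the efficiency theorem. Section 4 treats robustness and shows that the construction is sharp. Section 5 covers nuisance distributions and regression, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 The Test Class, the Penalty Function and the Distance

### 2.1 The Test Class

Write $Qf=\int f\,dQ$. Let $\mathcal F$ be a countable class of measurable functions from the sample space to $[0,1]$ with the following properties.

**(F1)** $\mathcal F$ contains the constant 1 and generates the $\sigma$-field. If $f,f'\in\mathcal F$, then $ff'$ or $ff'/2$ belongs to $\mathcal F$.

**(F2)** For some $A,\kappa\ge1$, the covering numbers satisfy $\log N(\delta,\mathcal F,L^2(Q))\le A\log^\kappa(e/\delta)$ for all $\delta\in(0,1]$ and all probability measures $Q$.

Put $\|Q-R\|=\sup_{f\in\mathcal F}|Qf-Rf|$. By (F1) and the monotone class theorem, this is a metric and the span of $\mathcal F$ is dense in every $L^2(Q)$. Three choices are of interest.

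*Class 1 (orthants).* On $\mathbb R^d$, take the constant 1 and the indicators of lower orthants with rational corners. This is a VC class, and $\|\cdot\|$ is the Kolmogorov distance.

*Class 2 (slabs).* On $\mathbb R^d$, take the functions $2^{1-m}\mathbf 1_{S_1\cap\dots\cap S_m}$, $m\ge1$, where each $S_j=\{x:r\le v'x\le s\}$ has rational parameters and $v=0$ is allowed. Every closed slab is a pointwise limit of rational ones, so $\|\cdot\|$ is affine invariant. Functions with $2^{1-m}\le\delta$ are within $\delta$ of zero. For the others, cover each slab to accuracy $\delta/m$. Since slabs have VC dimension $O(d)$, this gives (F2) with $A=O(d)$ and $\kappa=2$.

*Class 3 (weak convergence).* On a separable metric space with a dense sequence $(x_j)$, take all finite products of the functions $\varphi_j=2^{-j}\min\{1,\operatorname{dist}(\cdot,x_j)\}$, including the empty product. At most $2^m$ of them exceed $2^{-m}$ anywhere, which gives (F2). The map $x\mapsto(\varphi_j(x))_j$ is a topological embedding into a compact product of intervals. By the Stone–Weierstrass and portmanteau theorems, $\|\cdot\|$ therefore metrizes weak convergence.

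### 2.2 The Penalty Function

Let $\Lambda(t)=t^2\omega(t)$ for $t>0$, let $\Lambda(0)=0$, and put $\lambda=\sqrt\Lambda$. We use two conditions.

**(L1)** $\Lambda$ is convex, $\omega$ is nonincreasing, $\omega\ge2$, and $\omega(t)=O(\log^c(1/t))$ as $t\downarrow0$ for some $c$.

**(L2)** $\omega(t)\to\infty$ as $t\downarrow0$.

Under (L1), $\lambda$ is increasing and subadditive, and $\lambda(Ct)\le C\lambda(t)$ for $C\ge1$. One choice satisfying both conditions is $\omega(t)=2+\log(1+1/t)$.

The growth of $\omega$ can be arbitrarily slow. Take $0<t_j\le t_{j-1}/2$ with $t_1\le1$, and set
$$\Lambda(t)=2t^2+\sum_{j\ge1}\{t^2-(t-t_j)_+^2\}.$$
This function is convex, and $\omega$ is nonincreasing. Moreover $2+j(t)\le\omega(t)\le6+j(t)$, where $j(t)=\#\{j:t_j\ge t\}$. So (L1) and (L2) hold. If the $t_j$ decrease fast enough, $\omega$ stays below any prescribed function tending to infinity at zero, for all small $t$.

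### 2.3 The Distance

We scale the Hellinger distance as $h(Q,R)=2\{\int(\sqrt{dQ}-\sqrt{dR})^2\}^{1/2}$. For bounded $\phi$, the Cauchy–Schwarz inequality gives
$$|Q\phi-R\phi|\le h(Q,R)\max(Q\phi^2,R\phi^2)^{1/2}.\tag{2}$$
Taking $\phi=f-\frac12$ shows that $\|Q-R\|\le h(Q,R)/2$.

A *chain* from $Q$ to $R$ is a finite sequence of probability measures that starts at $Q$ and ends at $R$, with each link labelled strong or weak. Let $a$ be the total length of the strong links in the distance $h$. Let $b$ be the total length of the weak links in the distance $\|\cdot\|$. Define
$$\Delta(Q,R)=\inf_{\text{chains}}\{a^2+\Lambda(b)\}^{1/2}.\tag{3}$$
Restricting to one link of each kind gives the convex program
$$D(Q,R)=\inf_S\{\Lambda(\|Q-S\|)+h^2(S,R)\}.$$

**Lemma 1.** *Under (F1) and (L1), $\Delta$ is a metric, and*
$$\|Q-R\|\le\Delta(Q,R)\le D(Q,R)^{1/2}\le\lambda(\|Q-R\|).\tag{4}$$

*Proof.* Any two members of a chain are within $a/2+b\le(a^2+2b^2)^{1/2}\le\{a^2+\Lambda(b)\}^{1/2}$ of each other in $\|\cdot\|$. This gives the first inequality, and the other two are immediate. Reversing a chain gives symmetry. Concatenating chains gives the triangle inequality, by the subadditivity of $\lambda$ and Minkowski's inequality. ∎

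Thus $\Delta$ has the same topology as $\|\cdot\|$. For Class 3 it metrizes weak convergence. Conditions (F1), (F2) and (L1) are assumed from now on.

## 3 Theoretical Properties of the Minimum Distance Estimator

The estimator is any $\hat\theta_n$ such that
$$\Delta^2(P_n,P_{\hat\theta_n})\le\inf_{\theta\in\Theta}\Delta^2(P_n,P_\theta)+n^{-2}.\tag{5}$$
Where measurability is in doubt, probabilities are outer probabilities.

### 3.1 Fisher Consistency and Equivariance

Since $\Delta$ is a metric, the minimum distance functional is Fisher consistent in any identifiable model. A bimeasurable bijection of the sample space preserves $h$, so it preserves $\Delta$ whenever it preserves $\|\cdot\|$. With Class 2, the set of solutions of (5) is therefore affine equivariant in any model closed under affine maps.

### 3.2 Consistency and Asymptotic Efficiency

Let $\theta_0$ be an interior point of $\Theta$. Put $P=P_{\theta_0}$ and $Z_n=\sqrt n(P_n-P)$.

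**(R1) Regularity.** The model is differentiable in quadratic mean at $\theta_0$, with score $u$ and nonsingular $I=Puu'$. For some $L$, we have $h(P_\theta,P_{\theta'})\le L|\theta-\theta'|$ for all $\theta,\theta'$ near $\theta_0$.

**(R2) Strong identifiability.** $\inf_{|\theta-\theta_0|\ge\eta}\|P_\theta-P\|>0$ for every $\eta>0$.

Condition (R1) holds at every point of a regular parametric model in the sense of Bickel et al. (1993). For Classes 1–3, condition (R2) holds whenever weak convergence of $P_\theta$ to $P$ forces $\theta\to\theta_0$. We need no pointwise derivatives, no smoothness in $x$, and no moment of the score beyond the second.

**Theorem 1.** *Assume (L2), (R1) and (R2), and let the data be i.i.d. from $P$. Then $\hat\theta_n$ is fully efficient. Uniformly for $t$ in compact sets,*
$$\frac n2\left\{\Delta^2(P_n,P)-\Delta^2(P_n,P_{\theta_0+t/\sqrt n})\right\}=t'Z_nu-\frac12t'It+o_P(1).\tag{6}$$
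*Moreover, $n\{\Delta^2(P_n,P)-\Delta^2(P_n,P_{\hat\theta_n})\}$ converges in law to $\chi^2_k$. All three statements also hold with $D$ in place of $\Delta^2$, both here and in (5).*

The right side of (6) is the usual expansion of the log-likelihood ratio.

## 4 Robustness Analysis

### 4.1 Bias and Breakdown

The next theorem places no condition on the model.

**Theorem 2.** *(a) Let up to $\epsilon n$ members of an i.i.d. sample from $P_\theta$ be replaced arbitrarily. With probability at least $1-\alpha$,*
$$\|P_{\hat\theta_n}-P_\theta\|\le C\lambda(r),\qquad r=\epsilon+\sqrt{\frac{A+\log(1/\alpha)}n},$$
*where $C$ depends only on $\kappa$.*

*(b) For each $\epsilon<1/2$ there is an $\eta>0$, depending only on $\epsilon$ and $\Lambda$, with the following property. If the data are i.i.d. from $G=(1-\epsilon)P_\theta+\epsilon Q$, then $\|P_{\hat\theta_n}-P_\theta\|\le1-\eta$ with probability tending to one, uniformly in $\theta$ and $Q$.*

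*Proof.* (a) The argument is that of Donoho and Liu (1988). By (4) and (5),
$$\|P_{\hat\theta_n}-P_\theta\|\le2\Delta(P_n,P_\theta)+1/n\le2\lambda(\|P_n-P_\theta\|)+1/n.$$
For an i.i.d. sample from any $G$, condition (F2) gives
$$E\|P_n-G\|\le C\sqrt{A/n}\tag{7}$$
(van der Vaart and Wellner 1996, Theorem 2.14.1). Apply the bounded differences inequality, and note that the replacements change $P_n$ by at most $\epsilon$ in $\|\cdot\|$.

(b) Construct the metric (3) on $\{0,1\}$, with all indicators as the test class. Let $\gamma(s)$ be the distance from $\mathrm{Ber}(s)$ to $\mathrm{Ber}(0)$. By (4), $\gamma$ is continuous and $\gamma(s)\ge s$.

Multiply all success probabilities in a chain by $c\in(0,1)$. This multiplies $b$ by $c$ and, by the convexity of $h^2$, multiplies $a^2$ by at most $c$. Hence $\gamma(cs)\le\sqrt c\,\gamma(s)$, and $\gamma$ is strictly increasing. Choose $\eta$ so small that
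$$\gamma((1-\epsilon)(1-\eta))-\gamma(\eta)>\gamma(\epsilon).$$

The map $\mathrm{Ber}(s)\mapsto(1-s)P_\theta+sQ$ lengthens no link. So $\Delta(G,P_\theta)\le\gamma(\epsilon)$, and
$$\Delta(G,P_{\hat\theta_n})\le\gamma(\epsilon)+2\lambda(\|P_n-G\|)+1/n.$$
Suppose that $\|P_{\hat\theta_n}-P_\theta\|>1-\eta$. Then some $f$ in $\mathcal F$ or $1-\mathcal F$ has $P_\theta f>1-\eta$ and $P_{\hat\theta_n}f<\eta$. The map $R\mapsto\mathrm{Ber}(Rf)$ also lengthens no link, so
$$\Delta(G,P_{\hat\theta_n})\ge\gamma((1-\epsilon)(1-\eta))-\gamma(\eta).$$
By (7), the probability that both bounds hold tends to zero uniformly. ∎

**Corollary 1.** *Use Class 2 in the model $N_d(\mu,\Sigma)$, and assume (L2). The estimator $(\hat\mu,\hat\Sigma)$ is fully efficient, and has asymptotic breakdown point $1/2$ under gross errors. There are absolute constants $c_0,C>0$ with the following property. In the setting of Theorem 2(a), put $r=\epsilon+\sqrt{(d+\log(1/\alpha))/n}$. If $\lambda(r)\le c_0$, then with probability at least $1-\alpha$,*
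$$|\Sigma^{-1/2}(\hat\mu-\mu)|+\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\mathrm{Id}\|_{\rm op}\le Cr\sqrt{\omega(r)}.$$

*Proof.* By invariance, take $(\mu,\Sigma)=(0,\mathrm{Id})$. Let $N(m,s^2)$ be the projection of another normal law on a unit vector. Suppose its distribution function is uniformly within $\eta\le0.1$ of the standard one. Evaluating at $m$ and $m+s$ gives $|m|+|s^2-1|\le C\eta$. This proves (R2), so Theorem 1 applies, and the error bound follows from Theorem 2(a).

If $(m,\log s)$ leaves every compact set, then some intervals have probabilities under $N(m,s^2)$ and $N(0,1)$ whose difference tends to one. So Theorem 2(b) excludes breakdown for $\epsilon<1/2$, which is the maximum for a translation equivariant estimator. ∎

The minimax rate in this problem is $\epsilon+\sqrt{d/n}$ (Chen et al. 2018). The only loss is the factor $\sqrt{\omega(r)}$, which can be made to grow arbitrarily slowly.

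### 4.2 Necessity of the Growth Condition

That factor cannot be removed from the metric. The proof uses a standard contiguity argument from infinitesimal robustness (see Rieder 1994).

**Theorem 3.** *Assume (R1) and (R2), and suppose that $u$ is not essentially bounded. Let $\Delta'$ be any function of two distributions that lies between two positive constant multiples of $\|\cdot\|$. Then no estimator satisfying (5) with $\Delta'$ in place of $\Delta$ is fully efficient.*

*Proof.* Such an estimator satisfies $\|P_{\hat\theta_n}-P\|\le C(\|P_n-P\|+1/n)$ for every sample. By inequality (9) of the Appendix, the same bound holds for $\min(1,|\hat\theta_n-\theta_0|)$, with another constant.

Given $M$, choose a set $E$ of positive probability with $|I^{-1}P(u\mid E)|\ge M$. Put $Q_n=(1-n^{-1/2})P+n^{-1/2}P(\cdot\mid E)$. Under sampling from $Q_n$, (7) shows that $\sqrt n|\hat\theta_n-\theta_0|\le C'$ with probability at least $3/4$ for large $n$, where $C'$ does not depend on $M$. If (1) held, Le Cam's third lemma would give the limit law $N(I^{-1}P(u\mid E),I^{-1})$ under $Q_n$. This is a contradiction for large $M$. ∎

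If (L2) fails, then $\omega$ is bounded and (4) makes $\Delta$ such a function. The normal location model has an unbounded score. Hence, on $\mathbb R^d$ with any of Classes 1–3 and under (L1), *the estimator is fully efficient in all models satisfying (R1) and (R2) if and only if $\omega(0+)=\infty$.*

## 5 Extending the Method to Other Scenarios

### 5.1 Models with an Unknown Nuisance Distribution

Many models assert only that $P=PK_{\theta_0}$ for some member of a known family of Markov kernels $K_\theta$. We then define $\hat\theta_n$ by (5) with $P_nK_\theta$ in place of $P_\theta$. The following conditions are used.

**(K1)** $K_{\theta_0}$ acts on $L^2(P)$ as an orthogonal projection.

**(K2)** The family $P_\theta:=PK_\theta$ satisfies (R1) and (R2), and its score satisfies $K_{\theta_0}u=0$.

**(K3)** Every $K_\theta f$ with $f\in\mathcal F$ is a pointwise limit of a sequence from one countable class of $[0,1]$-valued functions satisfying (F2). Also $\sup_{f\in\mathcal F}P(K_\theta f-K_{\theta_0}f)^2=O(|\theta-\theta_0|)$.

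**Theorem 4.** *Assume (L2) and (K1)–(K3), and let the data be i.i.d. from $P$. The conclusions of Theorem 1 hold with $P_nK_\theta$ in place of $P_\theta$ in the distances, including at $\theta=\theta_0$. If up to $\epsilon_nn$ observations are replaced arbitrarily, then*
$$\min(1,|\hat\theta_n-\theta_0|)=O_P\big(\lambda(\epsilon_n+n^{-1/2})\big).$$

Theorem 1 is the special case $K_\theta(x,\cdot)=P_\theta$. There the functions $K_\theta f$ are constants, and (K1)–(K3) follow at once from (R1) and (R2).

### 5.2 Linear Regression

Let $Y=X'\beta_0+e$ with $X\in\mathbb R^k$. Given $X=x$, let $e$ have a symmetric, absolutely continuous density $q(\cdot\mid x)$, and put $\psi=-\partial_eq/q$. Neither $q$ nor the law of $X$ is known. Define the reflection $\sigma_\beta(x,y)=(x,2x'\beta-y)$, and let $K_\beta f=(f+f\circ\sigma_\beta)/2$. The estimator brings the sample as close as possible to its own symmetrization about the fitted plane.

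**Corollary 2.** *Use Class 2 on $\mathbb R^{k+1}$ and assume (L2). Suppose that $E|X|^2\psi^2<\infty$ and that $I=E[XX'\psi^2]$ is nonsingular. Then Theorem 4 applies with $u=X\psi$. In particular, $\sqrt n(\hat\beta_n-\beta_0)\to N(0,I^{-1})$ in law.*

This is the information bound for known $q$, so the estimator is adaptive. With homoscedastic normal errors it is asymptotically equivalent to least squares. The classical adaptive estimators (Bickel 1982; Manski 1984) estimate the score nonparametrically. Here the same metric as in Corollary 1 does that work implicitly.

## 6 Conclusion

A weak metric can carry all the first order information in the likelihood of a regular, strongly identifiable model. An arbitrarily mild modification of the Kolmogorov distance achieves this, and the resulting estimator keeps the robustness that comes from the triangle inequality.

Our efficiency results are asymptotic. Since $\omega$ grows at most logarithmically, the limit may be approached slowly, and we make no claim about efficiency at a given sample size. We also give no algorithm. The criterion $D$ is a convex program for each $\theta$, but the outer minimization need not be convex. Computation and the practical choice of $\Lambda$ remain to be studied.

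## Appendix: Proofs of Theorem 4 and Corollary 2

### A.1 Notation and Consequences of Regularity

Write $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ for the inner product and norm of $L^2(P)$. Let $\mathcal H$ be the subspace of centred functions. We identify $g\in\mathcal H$ with the element $f\mapsto\langle g,f\rangle$ of $\ell^\infty(\mathcal F)$, whose norm is again written $\|\cdot\|$. Then $\|g\|\le|g|_2$, and $\|g\|=0$ only if $g=0$.

Call a sequence *logarithmic* if it is $O(\log^cn)$ for some $c$. Call it *negligible* if it is $O_P(\log^{-c}n)$ for every $c$. Throughout, $\ell_n\ge1$ is a deterministic logarithmic sequence.

Let $v_\theta$ be the centred version of $2(\sqrt{dP_\theta/dP}-1)$, where the density is that of the absolutely continuous part. Use the identity
$$p_\theta-p=2\sqrt p(\sqrt{p_\theta}-\sqrt p)+(\sqrt{p_\theta}-\sqrt p)^2.$$
Together with (R1), it gives, near $\theta_0$,
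$$\begin{gathered}\|P_\theta-P-v_\theta\|\le\tfrac14L^2|\theta-\theta_0|^2,\qquad|v_\theta-v_{\theta'}|_2\le L|\theta-\theta'|,\\ |v_\theta-(\theta-\theta_0)'u|_2=o(|\theta-\theta_0|).\end{gathered}\tag{8}$$
The function $t\mapsto\|t'u\|$ is a norm on $\mathbb R^k$. So (8) and (R2) give a $c_0>0$ such that
$$\|P_\theta-P\|\ge c_0\min(1,|\theta-\theta_0|)\quad\text{for all }\theta.\tag{9}$$

### A.2 The Local Form of the Distance

Put $\Lambda_n(s)=n\Lambda(s/\sqrt n)=s^2\omega(s/\sqrt n)$. For $s\ge1$ we have $\Lambda_n(s)\le s^2\omega(n^{-1/2})$, so $\Lambda_n(\ell_n)$ is logarithmic. By convexity, $\Lambda_n$ is Lipschitz on $[0,\ell]$ with constant $\Lambda_n(\ell+1)$.

For $z\in\ell^\infty(\mathcal F)$, define
$$\Psi_n(z)=\min_{g\in\mathcal H}\{|g|_2^2+\Lambda_n(\|z-g\|)\}.$$
The objective is continuous and strongly convex. So it has a unique minimizer $g_n(z)$, and $g_n(-z)=-g_n(z)$.

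For finitely supported $c:\mathcal F\to\mathbb R$, put
$$|c|_1=\sum_f|c_f|,\qquad z(c)=\sum_fc_fz(f),\qquad\phi_c=\sum_fc_f(f-Pf).$$
Also put $\Lambda_n^\#(m)=\sup_{s\ge0}\{2ms-\Lambda_n(s)\}$.

**Lemma 2.**

*(a) The map $v\mapsto\Psi_n(z-v)$ is differentiable on $\mathcal H$, with gradient $-2g_n(z-v)$. Moreover, $|g_n(z-v)-g_n(z)|_2\le|v|_2$.*

*(b) On the ball $\|z\|\le\ell$, the function $\Psi_n$ is Lipschitz with constant $\Lambda_n(3\ell+1)$, and $g_n$ is continuous.*

*(c) $\Psi_n(z)=\sup_cJ(c)$, where $J(c)=2z(c)-|\phi_c|_2^2-\Lambda_n^\#(|c|_1)$.*

*Proof.* (a) We have $\Psi_n(z-v)=\min_{g'}\{|g'-v|_2^2+\Lambda_n(\|z-g'\|)\}$. This is a Moreau envelope, and $-g_n(z-v)$ equals $v$ minus its proximal point. Both claims are standard properties of the proximal map (Bauschke and Combettes 2017, Chapter 12).

(b) Comparison with $g=0$ shows that $\|z-g_n(z)\|\le\|z\|$. Hence, for $z'$ in the ball, the objective for $z'$ at $g_n(z)$ is at most $\Psi_n(z)+\Lambda_n(3\ell+1)\|z-z'\|$. By strong convexity it is at least $\Psi_n(z')+|g_n(z)-g_n(z')|_2^2$. Exchanging $z$ and $z'$ gives both claims.

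(c) Apply Fenchel–Rockafellar duality to the bounded linear map $c\mapsto\phi_c$ from $\ell^1(\mathcal F)$ to $\mathcal H$. All the convex functions involved are finite and continuous. The formula follows because $\sup_c\{2y(c)-\Lambda_n^\#(|c|_1)\}=\Lambda_n(\|y\|)$ for $y\in\ell^\infty(\mathcal F)$. ∎

**Lemma 3.** *Uniformly over probability measures $Q,R$ within $\ell_n/\sqrt n$ of $P$ in $\|\cdot\|$, and with $z=\sqrt n(Q-R)$,*
$$\Psi_n(z)-o(1)\le n\Delta^2(Q,R)\le nD(Q,R)\le\Psi_n(z)+o(1).$$

*Proof.* Choose $c$ with $J(c)\ge\Psi_n(z)-1/n$. Put $\phi=\phi_c$ and $g=g_n(z)$. Then
$$\Psi_n(z)\ge|g|_2^2+2(z-g)(c)-\Lambda_n^\#(|c|_1)=J(c)+|g-\phi|_2^2,$$
so $|g-\phi|_2\le n^{-1/2}$.

Taking $s=\|z\|+1$ in the definition of $\Lambda_n^\#$ gives $-1\le J(c)\le\Lambda_n(\|z\|+1)-2|c|_1$. Thus $|c|_1$ is logarithmic, and so is $\sup|\phi|\le|c|_1$. By (F1), for every probability measure $S$ and every $f\in\mathcal F$,
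$$|(S-P)\phi^2|\le4|c|_1^2\|S-P\|,\qquad|(S-P)(\phi f)|\le3|c|_1\|S-P\|.\tag{10}$$

*Lower bound.* Take a chain from $Q$ to $R$ with $n\{a^2+\Lambda(b)\}\le n\Delta^2(Q,R)+1/n$. By (4), this quantity is logarithmic. The proof of Lemma 1 then shows that $\sqrt n\|S-P\|$ is logarithmic, uniformly over the members $S$ of the chain. By (10), all members satisfy $S\phi^2\le\sigma^2$, where $\sigma^2=|\phi|_2^2+o(1)$.

Apply (2) to the strong links and the definition of $\|\cdot\|$ to the weak links. This gives
$$2z(c)\le2\sqrt n\,a\sigma+2\sqrt n\,b|c|_1\le na^2+\sigma^2+n\Lambda(b)+\Lambda_n^\#(|c|_1).$$
Hence $J(c)\le n\Delta^2(Q,R)+o(1)$.

*Upper bound.* For large $n$, define a probability measure by $dS=\{1+n^{-1/2}(\phi-R\phi)\}\,dR$. Since $4(\sqrt{1+x}-1)^2=x^2+O(|x|^3)$, (10) gives
$$nh^2(S,R)\le R\phi^2+o(1)=|g|_2^2+o(1).$$
Next, $\sqrt n(S-R)f=R(\phi f)-R\phi\,Rf$. By (10), this differs from $\langle g,f\rangle$ by at most $n^{-1/2}$ times a logarithmic sequence, uniformly in $f$. The Lipschitz bound on $\Lambda_n$ therefore gives $n\Lambda(\|Q-S\|)\le\Lambda_n(\|z-g\|)+o(1)$. Adding the two bounds completes the proof. ∎

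### A.3 The Gaussian Problem

By (K1), $\Pi=\mathrm{Id}-K_{\theta_0}$ is the orthogonal projection onto a closed subspace of $\mathcal H$. By (K2), $\Pi u=u$. Let $(e_j)$ be an orthonormal basis of this subspace, and let $(\xi_j)$ be independent standard normal variables. Put
$$W(\phi)=\sum_j\xi_j\langle e_j,\phi\rangle,\qquad W_m=\sum_{j\le m}\xi_je_j\in\mathcal H.$$
The increments of $W-W_m$ on $\mathcal F$ are dominated by the $L^2(P)$ distance. Its maximal variance tends to zero, because $\mathcal F$ is totally bounded. Dudley's entropy bound and (F2) therefore give $E\|W-W_m\|\to0$. In particular, $W$ is a random element of $\ell^\infty(\mathcal F)$.

Put $v_n(t)=\sqrt n\,v_{\theta_0+t/\sqrt n}$. The following lemma is the central step.

**Lemma 4.** *Under (L2),*
$$\sup_{|t|\le\ell_n}\frac{|\Psi_n(W-v_n(t))-\Psi_n(W)+2t'W(u)-t'It|}{(1+|t|)^2}\to0\quad\text{in probability.}$$

*Proof. Step 1: a dimension-free bound.* For $v\in\mathcal H$, put $Y_n(v)=\langle g_n(W),v\rangle$. This is linear in $v$. By Lemma 2(a), $\langle g_n(W_m),v\rangle$ is a Lipschitz function of $(\xi_1,\dots,\xi_m)$ with constant $|v|_2$. It is also odd, so its mean is zero. Gaussian concentration (Boucheron et al. 2013, Theorem 5.5), the continuity of $g_n$ and Fatou's lemma give
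$$E\exp\{sY_n(v)\}\le\exp(s^2|v|_2^2/2)\quad\text{for all }s,n,v.\tag{11}$$
Integrating the gradient in Lemma 2(a) along a segment gives
$$|\Psi_n(W-v)-\Psi_n(W-v')|\le2|Y_n(v-v')|+2\max(|v|_2,|v'|_2)\,|v-v'|_2.\tag{12}$$

*Step 2: linearizing the model.* Let $r_n(t)=v_n(t)-t'u$. By (8), on $|t|\le\ell_n$ this map is Lipschitz uniformly in $n$, and $|r_n(t)|_2\le\eta_n|t|$ with $\eta_n\to0$.

For $T\ge1$, the set $\{r_n(t):|t|\le\min(T,\ell_n)\}$ contains zero and has radius at most $\eta_nT$. Its covering numbers are at most $(1+CT/\delta)^k$. By (11) and Dudley's bound,
$$E\sup_{|t|\le\min(T,\ell_n)}|Y_n(r_n(t))|\le\eta_n'T,$$
where $\eta_n'\to0$ does not depend on $T$. Summing over $T=1,2,4,\dots$ yields
$$E\sup_{|t|\le\ell_n}\frac{|Y_n(r_n(t))|}{(1+|t|)^2}\le C\eta_n'.$$
By (12), we may therefore replace $v_n(t)$ by $t'u$ in the statement.

*Step 3: approximating the score.* Given $\delta\in(0,1)$, choose $\tilde u_i=\phi_{c_i}$ with $|\tilde u_i-u_i|_2\le\delta$ for $i\le k$. Replace $u$ by $\tilde u$ and $I$ by $P\tilde u\tilde u'$ throughout the statement. By (11) and (12), this changes the supremum by a random variable with expectation at most $C\delta$, uniformly in $n$. It thus suffices to prove the statement for $\tilde u$.

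*Step 4: the approximated score.* Put $z_t=W-t'\tilde u$ and $s_t=\|z_t-g_n(z_t)\|$. Fix $m$, and use $W_m-t'\tilde u$ as a competitor in the definition of $\Psi_n(z_t)$. With $B_t=1+|W_m|_2+|t'\tilde u|_2$, this gives
$$\Lambda_n(s_t)\le B_t^2+\Lambda_n(\|W-W_m\|).$$
A convex function vanishing at zero is superadditive. Hence $x=(s_t-\|W-W_m\|)_+$ satisfies $\Lambda_n(x)\le B_t^2$. It follows that $x\le B_t$, and then that $x\le B_t\,\omega(B_t/\sqrt n)^{-1/2}$.

Since $\ell_n/\sqrt n\to0$, condition (L2) gives
$$\limsup_n\sup_{|t|\le\ell_n}\frac{s_t}{1+|t|}\le\|W-W_m\|.$$
This holds for every $m$, so the left side is zero almost surely.

Finally, $\partial\Psi_n(z_t)/\partial t_i=-2\langle g_n(z_t),\tilde u_i\rangle$. The inner product differs by at most $|c_i|_1s_t$ from $z_t(c_i)=W(\tilde u_i)-\langle t'\tilde u,\tilde u_i\rangle$. Integration from $0$ to $t$ proves the claim. ∎

### A.4 Approximation of the Empirical Process

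**Lemma 5.** *Under (K1) and (K3), the following hold.*

*(a) $\sup_\theta\|Z_nK_\theta\|=O_P(1)$, and $\sup_{|\theta-\theta_0|\le\ell_n/\sqrt n}\|Z_n(K_\theta-K_{\theta_0})\|$ is negligible.*

*(b) For each $n$, the sample can be coupled with a copy of $W$ so that $\|Z_n\Pi-W\|$ is negligible and $Z_n\Pi u-W(u)=o_P(1)$.*

*Proof.* Consider a countable, uniformly bounded class satisfying (F2), whose members have $L^2(P)$ norm at most $\delta<1$. Theorem 2.1 of van der Vaart and Wellner (2011) gives
$$E\sup|Z_n|\le C\{\delta\log^{\kappa/2}(e/\delta)+n^{-1/2}\log^\kappa(e/\delta)\}.\tag{13}$$
The bound extends to pointwise limits. Sums and differences of such classes again satisfy (F2), with other constants.

Put $\delta_n=\exp\{-(\log\log n)^2\}$. The right side of (13) is negligible at $\delta=\delta_n$, and $\delta_n$ eventually exceeds every negative power of $n$. Part (a) now follows from (K3), (7) and (13).

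For (b), take a $\delta_n$-net $f_1,\dots,f_N$ of $\mathcal F$ in $L^2(P)$. By (F2), $N=n^{o(1)}$. We use Yurinskii's coupling (Pollard 2002, Chapter 10, Theorem 10). It applies to a sum of independent centred $N$-vectors whose third absolute moments add up to $\mu_3$. The sum can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most
$$CB(1+|\log B|/N),\qquad B=\mu_3N\delta^{-3}.$$
For the vector $(Z_n\Pi f_j)_{j\le N}$ we have $\mu_3\le N^{3/2}n^{-1/2}$. So $B\le n^{-1/2+o(1)}$ at $\delta=\delta_n$.

The Gaussian vector has the law of $(W(f_j))_{j\le N}$. Extend it to a copy of $W$ by independent randomization. The oscillations of $Z_n\Pi$ and $W$ over pairs in $\mathcal F$ at distance at most $\delta_n$ are negligible, by (13) and Dudley's bound respectively. This proves the first claim.

It follows that $Z_n\Pi\phi-W(\phi)=o_P(1)$ for $\phi$ in the span of $\mathcal F$. Both terms have second moment at most $|\phi|_2^2$. By density, the convergence extends to the components of $u$. ∎

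### A.5 Proof of Theorem 4

We start from the identity
$$P_n-P_nK_\theta=(P_n-P)(\mathrm{Id}-K_\theta)-(P_\theta-P).\tag{14}$$
Let $m_n$ be the supremum over $\theta$ of the norm of the first term on the right. If up to $\epsilon_nn$ observations are replaced, then $m_n\le2\epsilon_n+O_P(n^{-1/2})$, by (7) and Lemma 5(a). By (4), (5) and (14),
$$\|P_{\hat\theta_n}-P\|\le m_n+\Delta(P_n,P_nK_{\hat\theta_n})\le m_n+\lambda(m_n)+1/n.$$
Together with (9), this proves the robustness statement.

Now let $\epsilon_n=0$. Then $\hat t=\sqrt n(\hat\theta_n-\theta_0)$ is $O_P(\omega(n^{-1/2})^{1/2})$. By (L2), $|\hat t|\le\ell_n:=\omega(n^{-1/2})$ with probability tending to one.

Let $\theta=\theta_0+t/\sqrt n$ with $|t|\le\ell_n$. By (8), (14) and Lemma 5,
$$\sqrt n(P_n-P_nK_\theta)=W-v_n(t)+\text{a uniformly negligible term}.$$
With probability tending to one, $P_n$ and all these measures $P_nK_\theta$ lie within $\ell_n\log n/\sqrt n$ of $P$. Put $M_n(t)=n\Delta^2(P_n,P_nK_\theta)$. Lemmas 3 and 2(b) give $M_n(t)=\Psi_n(W-v_n(t))+o_P(1)$ uniformly. Lemmas 4 and 5(b) then give, uniformly for $|t|\le\ell_n$,
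$$M_n(t)-M_n(0)=-2t'Z_nu+t'It+o_P(1)(1+|t|)^2.\tag{15}$$
This contains (6).

Since $M_n(\hat t)\le M_n(0)+1/n$, (15) forces $\hat t=O_P(1)$. Put $t^*=I^{-1}Z_nu$. The inequality $M_n(\hat t)\le M_n(t^*)+1/n$ and (15) give
$$(\hat t-t^*)'I(\hat t-t^*)=o_P(1),$$
which is (1). Consequently $M_n(0)-M_n(\hat t)=t^{*\prime}It^*+o_P(1)$, which converges in law to $\chi^2_k$.

We have used only (4) and Lemma 3 about $\Delta^2$, and both apply to $D$. This proves Theorem 4, and with it Theorem 1. ∎

### A.6 Proof of Corollary 2

The reflection $\sigma_{\beta_0}$ is an involution that preserves $P$. So $K_{\beta_0}$ is the orthogonal projection onto even functions. This gives (K1). It also gives $K_{\beta_0}u=0$, because $u=X\psi$ is odd.

*Condition (R1).* Put $s=\beta-\beta_0$ and $i(x)=E(\psi^2\mid X=x)$. Let $P^s$ be the law of $(X,Y+X's)$. Then $PK_\beta=(P+P^{2s})/2$.

When $i(x)<\infty$, the function $\sqrt{q(\cdot\mid x)}$ has an $L^2$ derivative of squared norm $i(x)/4$. Its translates are therefore Lipschitz and differentiable in $L^2$. By dominated convergence, $P^s$ is Lipschitz in $h$ and differentiable in quadratic mean at zero, with score $u$.

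The mixture is Lipschitz by the convexity of $h^2$. The function $\chi(y)=\{(1+(1+y)^2)/2\}^{1/2}$ is Lipschitz and equals $1+y/2+O(\min(|y|,y^2))$. Hence the root density of the mixture is
$$\sqrt p\,\chi(s'u)+o(|s|)=\sqrt p\,(1+s'u/2)+o(|s|)\quad\text{in }L^2.$$
So its score is $u$.

*Condition (R2).* Since $I$ is nonsingular, $P(X'v\ne0)>0$ for every $v\ne0$. The function $s\mapsto\|P^s-P\|$ is therefore positive away from zero, and it is continuous. Suppose that $|s_j|\to\infty$ and $s_j/|s_j|\to v$. Use the slabs $\{|y-x'\beta_0|\le M\}$ and let $M\to\infty$. This gives $\liminf_j\|P^{s_j}-P\|\ge P(X'v\ne0)>0$, and (R2) follows.

*Condition (K3).* Each $K_\beta f$ is a pointwise limit of members of $(\mathcal F+\mathcal F)/2$. Each $f\in\mathcal F$ is a multiple, at most one, of the indicator of a convex set. The section of that set at a given $x$ is an interval. So $f(x,y+2x's)\ne f(x,y)$ only when $y$ lies in one of two intervals of length $2|x's|$. Since $\sup_eq(e\mid x)\le\sqrt{i(x)}$,
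$$P(K_\beta f-K_{\beta_0}f)^2\le C|s|\,E\{|X|\sqrt{i(X)}\}=O(|s|),$$
uniformly in $f$. ∎

## References

Agostinelli C, Basu A, Bertagnolli G, Kuchibhotla AK (2025) A weighted likelihood approach based on statistical data depths. arXiv:2507.16998

Baraud Y, Birgé L, Sart M (2017) A new method for estimation and model selection: ρ-estimation. Invent Math 207:425–517

Basu A, Lindsay BG (1994) Minimum disparity estimation for continuous models: efficiency, distributions and robustness. Ann Inst Stat Math 46:683–705

Bauschke HH, Combettes PL (2017) Convex analysis and monotone operator theory in Hilbert spaces, 2nd edn. Springer

Beran R (1977) Minimum Hellinger distance estimates for parametric models. Ann Stat 5:445–463

Bickel PJ (1982) On adaptive estimation. Ann Stat 10:647–671

Bickel PJ, Klaassen CAJ, Ritov Y, Wellner JA (1993) Efficient and adaptive estimation for semiparametric models. Johns Hopkins University Press

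Birrell J, Dupuis P, Katsoulakis MA, Pantazis Y, Rey-Bellet L (2022) (f,Γ)-divergences: interpolating between f-divergences and integral probability metrics. J Mach Learn Res 23

Biswas A, Roy T, Majumder S, Basu A (2015) A new weighted likelihood approach. Stat 4:97–107

Boos DD (1981) Minimum distance estimators for location and goodness of fit. J Am Stat Assoc 76:663–670

Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities. Oxford University Press

Chen M, Gao C, Ren Z (2018) Robust covariance and scatter matrix estimation under Huber's contamination model. Ann Stat 46:1932–1960

Davies PL, Kovac A (2004) Densities, spectral densities and modality. Ann Stat 32:1093–1136

De Ponti N, Sodini GE, Tamanini L (2025) The infimal convolution structure of the Hellinger–Kantorovich distance. Preprint

Donoho DL, Liu RC (1988) The "automatic" robustness of minimum distance functionals. Ann Stat 16:552–586

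Jaffe AQ, Yang C, García Trillos N, Sen B (2026) Optimal tradeoffs between variance and sensitivity, via Hellinger–Kantorovich geometry. arXiv:2610.35858

Kaji T, Manresa E, Pouliot G (2023) An adversarial approach to structural estimation. Econometrica 91:2041–2063

Liero M, Mielke A, Savaré G (2018) Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. Invent Math 211:969–1117

Lindsay BG (1994) Efficiency versus robustness: the case for minimum Hellinger distance and related methods. Ann Stat 22:1081–1114

Majumder S, Biswas A, Roy T, Bhandari SK, Basu A (2021) Statistical inference based on a new weighted likelihood approach. Metrika 84:97–120. arXiv:1610.07949

Manski CF (1984) Adaptive estimation of non-linear regression models. Econom Rev 3:145–194

Markatou M, Basu A, Lindsay BG (1998) Weighted likelihood equations with bootstrap root search. J Am Stat Assoc 93:740–750

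Nickl R, Pötscher BM (2010) Efficient simulation-based minimum distance estimation and indirect inference. Math Methods Stat 19:327–364

Pollard D (2002) A user's guide to measure theoretic probability. Cambridge University Press

Rieder H (1994) Robust asymptotic statistics. Springer

Tamura RN, Boos DD (1986) Minimum Hellinger distance estimation for multivariate location and covariance. J Am Stat Assoc 81:223–229

van der Vaart AW, Wellner JA (1996) Weak convergence and empirical processes. Springer

van der Vaart AW, Wellner JA (2011) A local maximal inequality under uniform entropy. Electron J Stat 5:192–203

Wolfowitz J (1957) The minimum distance method. Ann Math Stat 28:75–88

Zhu B, Jiao J, Steinhardt J (2022) Generalized resilience and robust statistics. Ann Stat 50:2256–2283
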